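# Invasion, coexistence and noise-induced cooperation on directed random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-strategy games with noisy imitation on random directed networks of fixed out-degree $z\ge2$, at any temperature $0<T<\infty$. The fate of a rare strategy is decided by a decay rate $\kappa$ of an explicit one-dimensional process. If $z\kappa<1$, a bounded number of randomly placed invaders dies out. If $z\kappa>1$, a single one founds, with positive probability, a population of positive density that lasts for a time exponential in the size of the network. For the prisoner's dilemma we determine the critical temptation for invasion by cooperators up to an exponentially small error at low temperature, and up to $O(1/T)$ at high temperature. It is non-monotone in $T$. Without self-interaction it tends to $1$ in both limits, yet at every temperature the two strategies coexist for temptations slightly above $1$. With self-interaction it tends to $3$ as $T\to0$ and to a strictly smaller value as $T\to\infty$, which corrects the pair approximation.

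## 1. Introduction

A defector earns at least as much as a cooperator would in its place, and imitation of successful players removes cooperation from a well mixed population. On a network, cooperators can avoid this fate by forming clusters [1]. Under the noisy imitation rule of [2], the outcome depends on the temptation $b$ and on a temperature $T$. Simulations on non-directed graphs show two kinds of phase diagram [3, 4]. In the first, the critical temptation returns to $1$ at both ends of the temperature range, so that noise itself sustains cooperation (see also [5]). In the second, it is largest at $T=0$.

Most of the mathematical theory concerns weak selection, that is $T\to\infty$, both on non-directed networks [6, 7] and on directed ones [8]. At fixed selection strength there are exact solutions for special graphs such as cycles [9], but the general problem is computationally hard [10]. Sharp thresholds for exponentially long survival on sparse random graphs are known for contact processes [11, 12] and, on directed graphs, for the threshold contact process [13, 14]. These processes are monotone and have duals, and the imitation dynamics offers neither tool. The principle that mutual invasibility implies coexistence has been proved for broad classes of spatial models under fast stirring [15].

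Ferreira, Lipowski, Pedro, Santos and Figueiredo [16] studied the prisoner's dilemma on random networks in which every vertex has $z$ outgoing links. With self-interaction, their pair approximation makes full defection stable above $b_{c,2}=3$ at high temperature, and above $b_{c,2}\approx z+1$ at low temperature. Their simulations, and a heuristic comparison of the two ends of a cluster, point instead to $3$ at low temperature. They suggested that the diagram is of the first kind, with equal limits.

In this work we replace the approximation by an exact invasion criterion, valid for all payoffs, all $0<T<\infty$ and all $z\ge2$. Put $\zeta=1+\sqrt{1-1/z}$. For the threshold of invasion by cooperators we obtain the following, where $\omega=\omega(z)>0$ is defined in section 4.3.

| | $T\to0$ | $T\to\infty$ |
|---|---|---|
| without self-interaction | $1+T\ln(2\zeta^2-1)+O(Te^{-2/(3T)})$ | $1+O(1/T)$ |
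| with self-interaction | $3+2T\ln\zeta+O(Te^{-2/(3T)})$ | $1+2/(1+\omega)+O(1/T)$ |

Thus the suggested non-monotonicity is correct, but with self-interaction the two limits differ. Without self-interaction we also prove coexistence at every temperature for $b$ close enough to $1$. We know of no earlier proof of this noise-induced cooperation on a sparse random network.

Section 2 defines the model and section 3 proves the criterion. Section 4 applies it to the prisoner's dilemma. Section 5 treats a small positive density of cooperators, and section 6 lists what remains open.

## 2. The model on directed random networks

Fix $z\ge2$ and write $u=1/z$ and $\bar u=1-u$, so that $\zeta^2-2\zeta+u=0$. In the network $G_N$, each of $N$ vertices independently chooses $z$ distinct out-neighbours uniformly among the others.

There are two strategies, the *invader* $1$ and the *resident* $0$. A vertex holding an invader is *occupied*, and $X_t$ is the occupied set. A vertex with $j$ occupied out-neighbours earns $I_j$ if it is an invader and $R_j$ otherwise. These payoffs are arbitrary real numbers.

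Each vertex has a Poisson clock of rate one. When the clock rings, the vertex picks a uniform out-neighbour and copies it with probability $f(\Delta P)$, where $\Delta P$ is the neighbour's payoff minus its own and
$$f(x)=\frac1{1+e^{-\beta x}},\qquad \beta=1/T .$$
We regard these random choices as part of the clock.

In the prisoner's dilemma, a vertex with $j$ cooperating out-neighbours earns $s+j$ as a cooperator and $bj$ as a defector. Here $b>0$, and $s=1$ or $s=0$ for the model with or without self-interaction. Therefore
$$I_j=s+j,\quad R_j=bj\qquad\text{when cooperators invade},$$
$$I_j=b(z-j),\quad R_j=s+z-j\qquad\text{when defectors invade}.$$

We use two elementary facts about the dynamics.

**(D1)** There is $c_1\in(0,1)$ such that, if $v$ is occupied and a directed path of length $k$ leads from $w$ to $v$, then $w$ is occupied $k$ time units later with probability at least $c_1^k$. To see this, prescribe one successful copy in each time unit, with no ring at the copied vertex.

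**(D2)** The states of a set $B$ during $[0,t]$ can be found by tracing rings backwards in time. Each ring consults at most $2z^2$ other vertices, at out-distance at most two. Hence the tracing goes beyond out-distance $2k$ from $B$ with probability at most $|B|(2z^2t)^k/k!$.

We also use two standard facts about the network. Balls are taken in the non-directed distance, and w.h.p. means with probability tending to one as $N\to\infty$.

**(G1)** Balls of fixed radius about finitely many given vertices converge in law to independent finite trees. In the limit, the vertices with a directed path to the centre form a Poisson($z$) Galton–Watson tree. In particular, the fraction of vertices whose ball has a given property converges in probability.

**(G2)** For every $\gamma>0$ there is $\varepsilon>0$ such that w.h.p. every set of $k\le\varepsilon N$ vertices spans at most $(1+\gamma)k$ links. Indeed, the expected number of exceptions of size $k$ is at most $\binom Nk2^{zk}(k/N)^{(1+\gamma)k}\le[e2^z(k/N)^\gamma]^k$.

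## 3. Exact invasion theory

### 3.1 The ray process

A rare strategy spreads against the direction of the links. On a tree, what happens along one path does not depend on the branches that the invasion enters elsewhere. This leads to the *ray process* $(x_n)_{n\in\mathbb Z}$. Site $n$ has the out-neighbour $n-1$, together with $z-1$ permanent residents of payoff $R_0$. With
$$a_j=f(I_j-R_1),\qquad d_j=f(R_0-I_j),\qquad g=f(R_1-I_0),$$
the rates at site $n$ are as follows.

| $x_{n-2}\,x_{n-1}$ | birth, $0\to1$ | death, $1\to0$ |
|---|---|---|
| $00$ | $0$ | $d_0$ |
| $10$ | $0$ | $\bar ud_0+ug$ |
| $01$ | $ua_0$ | $\bar ud_1$ |
| $11$ | $ua_1$ | $\bar ud_1$ |

Start with only site $0$ occupied. Let $p_n(t)$ be the probability that site $n$ is reached by time $t$, and let $p_n=p_n(\infty)$.

**Theorem 1.** *Let $z\ge2$ and $0<T<\infty$, and let the payoffs be arbitrary. The limit $\kappa=\lim p_n^{1/n}$ exists and is lower semicontinuous in the payoffs and $T$. Place $k_N\ge1$ invaders independently of $G_N$.*

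*(a) If $z\kappa<1$ and $k_N$ is bounded, then the extinction time and the number of vertices ever occupied are tight as $N\to\infty$.*

*(b) If $z\kappa>1$, there are $c,C>0$ such that the event*
$$|X_t|\ge cN\quad\text{for all }\ C\ln N\le t\le e^{cN}$$
*has probability at least $c$ for large $N$. This probability tends to one if $k_N\to\infty$.*

In particular, if each strategy has $z\kappa>1$ as an invader and both start in diverging numbers, then both keep a positive density for an exponential time w.h.p. We call this *coexistence*.

The decay rate of the probability of reaching a distant site is a familiar tool for the contact process on trees [17]. Survival by repeated growth on an expanding subgraph is the strategy of [12]. The difficulty here is that additional invaders can harm a growing cluster, either from behind or from the side.

### 3.2 Driving the ray from behind

An *input* is a deterministic step function of time that specifies the strategy of site $0$ and its number of occupied out-neighbours. It drives the sites $1,2,\dots$, which start empty. The input is *primed* if site $0$ is occupied during $[0,1)$. Define
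$$q_n(t)=e^{-1}\inf_{\text{primed inputs}}\mathbb P(\text{site $n$ is reached by time }t),\qquad q_n=\sup_tq_n(t)>0 .$$

When a site is first reached, the sites ahead of it are empty and their clocks are independent of everything behind. With probability $e^{-1}$ it does not ring for one time unit, and it then provides a primed input. We call this a *restart*. It gives
$$q_{n+n'}(t+t')\ge q_n(t)\,q_{n'}(t'),\qquad p_n\ge q_n. \tag{1}$$

**Lemma 1.** $\lim p_n^{1/n}=\lim q_n^{1/n}=\sup_{n,t}q_n(t)^{1/n}$.

*Proof.* The second equality follows from (1) and Fekete's lemma.

Fix $m\ge3$. There is an integer $\ell$ such that any input occupied for a total time at least $\ell$ in $[0,t]$ reaches site $m$ by time $t$ with probability at least $1/2$. To see this, cut the occupied times into consecutive pieces of measure one. Whatever the past, site $1$ is occupied at some moment in the first half of a piece with probability bounded below. A prescribed sequence of copies then reaches $m$ within half a time unit, again with probability bounded below.

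Suppose instead that a primed input is occupied for less than $\ell$ in $[0,t]$, where $t\ge1$. With probability bounded below, only site $3$ is occupied at time $1$: let sites $1,2,3$ be born, and then let $1$ and $2$ copy permanent residents. With probability at least $e^{-\ell}$, site $1$ does not ring at any moment of $[1,t]$ at which site $0$ is occupied. Sites $1$ and $2$ then stay empty, and the others evolve as the undriven ray process.

Restarting at $m$ in the first case, we obtain for $n>m$
$$q_n(2t)\ge\min\{q_{n-m}(t)/(2e),\ c(m)\,p_n(t-1)\}.$$
Let $t\to\infty$ and iterate, using that $p_n$ is non-increasing. This gives $q_n\ge c'(m)(2e)^{-n/m}p_n$. Since $m$ is arbitrary and $q_n\le p_n$, the lemma follows. ∎

By coupling the clocks, $q_n(t)$ is continuous in the imitation probabilities. So $\kappa$ is a supremum of continuous functions and is lower semicontinuous.

### 3.3 An expanding core

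Assume $z\kappa>1$. The in-degrees are asymptotically Poissonian, so many vertices have little influence. We first discard them.

For each $m$ choose an integer $t_m$ with $q:=q_m(t_m)\ge q_m/2$, and put $\nu=\lceil6/q\rceil$. By Lemma 1, $\nu/z^m\to0$ as $m\to\infty$. Let $Z_m$ be a Poisson($z$) branching process and let $2\alpha$ be its survival probability. On survival, $Z_m/z^m$ has a positive limit. We can therefore fix $m$ such that
$$\mathbb P\big(\mathrm{Bin}(Z_m,\alpha)\ge\nu+1\big)\ge\alpha. \tag{2}$$

Given $r\ge m$ and $\Delta$, call a vertex *regular* if its ball of radius $2r$ is a tree with at most $\Delta$ vertices. The *core* $U$ is the largest set of regular vertices each of which is the endpoint of at least $\nu$ directed paths of length $m$ starting in $U$.

**Lemma 2.** *For every $r$ there is $\Delta$ such that $|U|\ge\alpha N/2$ w.h.p.*

*Proof.* Let $U_0$ contain all vertices. Let $U_{j+1}$ consist of the endpoints of at least $\nu+1$ paths of length $m$ starting in $U_j$. These sets decrease. By (G1) and (2), their densities converge to numbers that are at least $\alpha$. Given $\delta>0$, choose $j$ and $\Delta$ so that w.h.p. the set
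$$B=(U_j\setminus U_{j+1})\cup\{\text{irregular vertices}\}$$
has at most $\delta N$ elements.

Start from $U_j\setminus B$ and delete, one at a time, vertices with fewer than $\nu$ paths from the remaining set. Each deleted vertex has two paths starting in $B$ or at vertices deleted earlier. Suppose that $k=\lceil4z^m\delta N\rceil$ deletions occur, and let $\Gamma$ be the union of their $2k$ paths.

Every vertex of $\Gamma$ outside $B$ has an in-link in $\Gamma$. Take $\gamma=1/(4(m+1)z^m)$. For small $\delta$, (G2) shows that at most $\delta N+2\gamma k(m+1)$ vertices have two or more in-links in $\Gamma$. The two paths to a deleted vertex merge at such a vertex, fewer than $m$ steps before their end. Each merging vertex thus serves at most $z^m$ deleted vertices, and
$$k\le z^m\big(\delta N+2\gamma k(m+1)\big)\le3k/4 .$$
This is impossible. So fewer than $k$ deletions occur, and what remains lies in $U$. Take $\delta$ small. ∎

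For each $v\in U$ fix $\nu$ of its paths, and call their starting points the *children* of $v$. Let $\mathcal T_h(v)$ be the union of the chosen paths over $h$ generations. If $r\ge hm$, it is a tree with $\nu^h$ leaves.

**Lemma 3.** *Put $c_2=1/((\nu m+1)z^{m+1})$ and let $r\ge(h+1)m$. There is $\varepsilon>0$ such that w.h.p. the following holds. Every $S\subset U$ with $|S|\le\varepsilon N$ has at least $c_2|S|$ children $w$ whose trees $\mathcal T_h(w)$ are pairwise disjoint.*

*Proof.* A vertex belongs to at most $z^{m+1}$ trees $\mathcal T_1(v)$. A greedy choice therefore gives $S'\subset S$, of size $k\ge c_2|S|$, with disjoint trees $\mathcal T_1(v)$. Let $\Gamma=\bigcup_{v\in S'}\mathcal T_{h+1}(v)$. It has $O(k)$ vertices. By (G2), for small $\varepsilon$, the links of any subgraph of $\Gamma$ outnumber its vertices by at most $k$.

Call a vertex *special* if it lies in $S'$ or has at least two out-links in $\Gamma$. Every vertex outside $S'$ has an out-link in $\Gamma$, so at most $3k$ vertices are special. Call a child $w$ of $v\in S'$ *spoiled* if $\mathcal T_h(w)$ contains a special vertex.

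For each spoiled child, take a path from such a vertex through $w$ to $v$. In the union of these paths, only special vertices have in-degree zero. Hence $\sum(\text{in-degree}-1)^+\le4k$ in this union. A vertex $v$ with $j$ spoiled children contributes at least $j-1$ to the sum inside $\mathcal T_1(v)$. So at most $5k$ children are spoiled, and since $\nu\ge6$, at least $k$ are not.

Suppose the trees of two unspoiled children $w\ne w'$, with parents $v,v'$, meet. Their vertices have unique out-links in $\Gamma$. Following these links from a common vertex shows that one root lies in the other tree, say $w'\in\mathcal T_h(w)$. As $v'$ is special, the path from $w'$ to $v'$ must leave $\mathcal T_h(w)$, and it can do so only through $w$. Thus $w\in\mathcal T_1(v')$ and $v=v'$. But $w$ and $w'$ are then both at distance $m$ from $v$ in a tree, a contradiction. ∎

### 3.4 Growth and proof of Theorem 1

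The next lemma deals with interference from the side. Either it is unlikely, and Lemma 1 applies, or it supplies new invaders itself.

**Lemma 4.** *For every $\Lambda>0$ there are integers $h,L$ and $r\ge(h+1)m$ with the following property, for any $\Delta$. Let $w$ be a child of a vertex $v\in U$ that is occupied at time $0$, the rest of the configuration being arbitrary. Then there are variables*
$$0\le\xi_w(t)\le|X_t\cap U\cap\mathcal T_h(w)|,$$
*depending only on clocks within distance $r$ of $w$, such that $L^{-1}\sum_{t=1}^L\mathbb E\,\xi_w(t)\ge\Lambda$.*

*Proof.* Let $k\ge1$ and $n=C_1k$, where the integer $C_1$ is so large that $c_1^{(k+1)m}6^n\ge2$ for all $k\ge1$. Put
$$h=k+n,\qquad L_0=(k+1)m+nt_m,\qquad L=L_0+m+3,$$
and take $r\ge(h+1)m+6$. Consider first the local process in which only vertices within distance $r-2$ of $w$ are updated.

The $\nu^k$ descendants $y$ of $w$ in generation $k$ have disjoint trees $\mathcal T_n(y)$. Fix one of them. Its *side vertices* are the out-neighbours of $\mathcal T_n(y)\setminus\{y\}$ outside $\mathcal T_n(y)$, together with their own out-neighbours. Let $\mathcal Q$ be the event that no side vertex is occupied during $[0,L_0]$.

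*Case 1: $\mathbb P(\mathcal Q)\le1/2$, or $\mathcal T_n(y)$ contains an invader initially.* Every side vertex and every tree vertex is within out-distance $m+2$ of a vertex of $U\cap\mathcal T_n(y)$. By (D1), some vertex of this set is occupied by time $L-1$ with probability at least $c_1^{m+2}/2$.

*Case 2: $\mathbb P(\mathcal Q)>1/2$ and $\mathcal T_n(y)$ starts empty.* The ball is a tree, so the vertices reachable in it from side vertices are disjoint from $\mathcal T_n(y)$ and from the vertices reachable from $y$. Hence $\mathcal Q$ is independent of the evolution of $\mathcal T_n(y)$ with its side vertices held resident. On $\mathcal Q$ that evolution is the true one up to time $L_0$.

Along each branch it is a ray driven by $y$. By (D1), $y$ is reached by time $(k+1)m$ with probability at least $c_1^{(k+1)m}$. A restart at $y$ and (1) show that the expected number of leaves reached by time $L_0$ is at least
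$$\tfrac12c_1^{(k+1)m}(\nu q)^n\ge1 .$$

In both cases, a vertex that is reached stays occupied until the next integer time with probability at least $e^{-1}$. Summing over $y$, the local process satisfies
$$\frac1L\sum_{t=1}^L\mathbb E|X_t\cap U\cap\mathcal T_h(w)|\ge\frac{c_1^{m+2}\nu^k}{2eL}.$$
Since $L=O(k)$, we can fix $k$ so that this is at least $\Lambda+1$.

Let $\xi_w(t)$ be this count if the backward tracing from $\mathcal T_h(w)\times[0,L]$ stays within distance $r-2$ of $w$, and zero otherwise. On that event the local and true processes agree on $\mathcal T_h(w)$. By (D2), the loss in expectation is at most one for large $r$. ∎

*Proof of Theorem 1(b).* Take $\Lambda=4/c_2$ in Lemma 4, then $\Delta$ from Lemma 2 and $\varepsilon$ from Lemma 3. Fix a network satisfying the conclusions of these two lemmas.

Suppose that $S\subset U$ is occupied and $1\le|S|\le\varepsilon N$. Let $W$ be the set of children given by Lemma 3. For some integer $t\in[1,L]$, determined by the current configuration, $\sum_{w\in W}\mathbb E\,\xi_w(t)\ge\Lambda|W|$.

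The summands are bounded, and they have a dependency graph of maximum degree less than $\Delta$. For $n$ such variables with values in $[0,B]$, the probability that the sum is at least $x$ below its mean is at most $\exp(-2x^2/(\Delta nB^2))$ [18, Theorem 2.1]. Therefore
$$\mathbb P\big(|X_t\cap U|\ge2|S|\big)\ge1-e^{-c_3|S|}, \tag{3}$$
with $c_3>0$ independent of the configuration.

Given its size, $U$ is a uniform subset of the vertices. So $j=|X_0\cap U|$ is positive with probability at least $\alpha/2-o(1)$, and it diverges in probability if $k_N\to\infty$. Iterating (3), the core contains $\lfloor\varepsilon N\rfloor$ invaders within $O(\ln N)$ steps, with probability at least $\prod_{i\ge0}(1-e^{-c_32^ij})$.

From then on, each step restores this number except with exponentially small probability. During a step, at least $\frac12e^{-L}\lfloor\varepsilon N\rfloor$ of these invaders do not ring, again except with exponentially small probability. A union bound over $e^{cN}$ steps finishes the proof. ∎

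*Proof of Theorem 1(a).* Fix $n$. W.h.p. the balls of radius $n+2$ about the founders are disjoint trees. Until in-distance $n$ is reached, each directed path of length $n$ ending at a founder evolves as the ray process. The expected number of such paths is at most $k_Nz^n$. So in-distance $n$ is reached with probability at most $k_Nz^np_n+o(1)$, which is small for large $n$.

Otherwise the invaders stay in a set of tight size. Each vertex of that set has a resident out-neighbour outside it. Hence extinction occurs in each time unit with a probability bounded below in terms of the size of the set. ∎

## 4. Phase diagram of the prisoner's dilemma

Write $\kappa_C$ and $\kappa_D$ for the values of $\kappa$ when cooperators and defectors invade. We do not claim that they are monotone in $b$. Every estimate given for the critical temptation $b_{c,2}$ holds for both
$$\inf\{b\ge1:z\kappa_C\le1\}\qquad\text{and}\qquad\sup\{b:z\kappa_C\ge1\}.$$

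### 4.1 Pattern equations

For a binary word $w$ containing a $1$, and the ray process started from site $0$, define
$$[w]=\sum_nz^n\,\mathbb P\big(x_{n-|w|+1}\cdots x_n=w\text{ at time }t\big).$$
Then $[0w]+[1w]=[w]$ and $[w0]+[w1]=z[w]$. We abbreviate
$$M=[1],\quad H=[01],\quad K=[11],\quad J=[011],$$
$$Y=[111],\quad P=[101],\quad Q=[1011],\quad E=[1101].$$
The derivative of each $[w]$ is a finite linear combination of such quantities. In particular,
$$M'=ua_0[010]+ua_1[110]-\bar ud_1K-d_0H-u(g-d_0)P, \tag{4}$$
$$K'=ua_0([010]+[0101])+ua_1([110]+E)-\bar ud_1(K+Y)-d_0J-u(g-d_0)Q, \tag{5}$$
$$\begin{aligned}Y'={}&ua_0([0101]+[01011])+ua_1([110]+E+[11011])\\&-\bar ud_1(2Y+[1111])-d_0[0111]-u(g-d_0)[10111].\end{aligned} \tag{6}$$
The following lemma lets us use this hierarchy without closing it.

**Lemma 5.** *(i) If $M$ decays exponentially, then $z\kappa<1$.*

*(ii) If $z\kappa\le1$, then $M(t)\le e^{o(t)}$ and there exists a balance. By this we mean non-negative numbers $[w]$ with $M=1$ such that:*

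- *they obey every finite homogeneous linear identity or weak inequality that the functions $[w]$ obey at all times;*
- *the expression for $M'$ is at most $0$;*
- *the expression for $[w]'$ vanishes for every word with at least two $1$s.*

*In a balance, $K>0$ and $Y>0$.*

*Proof.* We have $\mathbb P(x_n(t)=1)\le\min(p_n,t^n/n!)$.

(i) A newly occupied site waits a mean time one for its next ring, so $p_n\le\int_0^\infty\mathbb P(x_n(t)=1)\,dt$. Splitting the integral at $n/(e^2z)$ gives
$$z^np_n\le ne^{-n}+\int_{n/(e^2z)}^\infty M\,dt .$$

(ii) Splitting the sum for $M$ at $n=e^2zt$ gives $M\le e^{o(t)}$. Let a hat denote the Laplace transform at $\lambda>0$. Since $[w]\le z^{|w|}M$, all ratios $\widehat{[w]}/\widehat M$ converge along some sequence $\lambda\downarrow0$. Their limits form a balance, because $\widehat{[w]'}=\lambda\widehat{[w]}-[w](0)$.

If $K=0$, then $[010]=z$ and the right side of (5) is positive. If $Y=0$, then $[110]=zK$ and the right side of (6) is positive. Both are impossible. ∎

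In (4), births and deaths carry the same total weight, since
$$u[010]+u[110]=H+\bar uK\ge\bar uM. \tag{7}$$
So $z\kappa>1$ if $\min(a_0,a_1)>\max(d_0,d_1,g)$, and $z\kappa<1$ if $\max(a_0,a_1)<\min(d_0,d_1,g)$. At every temperature this gives
$$z\kappa_C<1\ \text{ for }b>2+2s,\qquad z\kappa_D>1\ \text{ for }b>1+\frac{2s+1}{2z-2}. \tag{8}$$

### 4.2 Low temperatures

For invading cooperators,
$$a_j=f(s+j-b),\qquad d_j=f(-s-j),\qquad g=f(b-s),$$
so $a_0<a_1$ and $d_1<d_0<g$. The heuristic of [16] compares the rate $a_1$ at the front of a cluster with the rate $d_0$ at its rear. Branching changes that comparison by a factor $\zeta^2$. The equation $\zeta^2a_1=d_0$ has the solution
$$b^*(T)=1+s+T\ln\big(\zeta^2(1+e^{s/T})-1\big).$$

**Theorem 2.** *Let $z\ge2$ and $s\in\{0,1\}$.*

*(a) At every temperature, $z\kappa_C<1$ for $b>b^*(T)$.*

*(b) If $T\le1/8$, then $z\kappa_C>1$ for $0<b\le b^*(T)-432\,Te^{-2/(3T)}$.*

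For $z=4$ and $T=0.1$ with self-interaction, this gives $3.069\le b_{c,2}\le3.125$. The simulations of [16] give $3.11(1)$, and the pair approximation gives about $5.2$.

*Proof.* (a) Identify a configuration $x$ with its occupied set, and let $\mathcal L$ be the generator. Put $V(x)=z^{\max x}\zeta^{|x|}$ and $V(\emptyset)=0$.

Each maximal run of $1$s gains a site at rate at most $ua_1$ and loses its first site at rate at least $d_0$. Other deaths only decrease $V$. The last run therefore contributes at most
$$ua_1(z\zeta-1)-d_0(1-1/\zeta)=(\zeta-1)(\zeta a_1-d_0/\zeta)<0$$
to $\mathcal LV/V$. Every other run contributes at most $(\zeta-1)(ua_1-d_0/\zeta)<0$. So $M\le2\,\mathbb EV$ decays exponentially, and Lemma 5(i) applies.

(b) We first show that, at any temperature,
$$\bar u(a_1-3d_1)>d_0\quad\Longrightarrow\quad z\kappa_C>1. \tag{9}$$
The word $1011$ is destroyed at rate at least $ug$. It is created only from $1111$, $1010$ and $10011$. In a balance, therefore,
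$$ugQ\le\bar ud_1K+ua_0[010]+ua_1J .$$
Insert this in (5), using $u[110]=K-uY$ and $J+Y=K$. The result is $0\ge(\bar u(a_1-3d_1)-d_0)K$. Since $K>0$, this proves (9).

Put $y=\sqrt{a_1/d_0}$. By (9) we may assume $y\le\sqrt5$. Retain only the trajectories in which the occupied set, after the first birth, remains an interval of length between $2$ and $L$ and loses sites only at its rear. Their expected weights $z^{\max x}$, indexed by length, evolve by a tridiagonal matrix of size $L-1$. Its off-diagonal entries are $a_1$ and $d_0$, and its diagonal entries are at least $-(ua_1+d_0+Ld_1)$.

Take $L=\lceil e^{\beta/3}\rceil$ and use $d_1\le2e^{-\beta}d_0$. The largest eigenvalue, divided by $d_0$, is at least
$$2y\cos(\pi/L)-uy^2-1-2Le^{-\beta}>(y-1/\zeta)(\zeta-uy)-27e^{-2\beta/3}.$$
Here $\zeta-uy>1/2$. So $M$ grows exponentially, and $z\kappa_C>1$, as soon as
$$y\ge y_0:=1/\zeta+54e^{-2\beta/3}.$$

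For $T\le1/8$ we have $y_0<1$. The function $y$ decreases in $b$ and equals $1/\zeta$ at $b^*$. While $y\le1$ it satisfies $-\partial_b\ln y=\beta(1-a_1)/2\ge\beta/4$. Hence $y\ge y_0$ whenever $b^*-b\ge4T\ln(\zeta y_0)$, and $4T\ln(\zeta y_0)\le432\,Te^{-2\beta/3}$. ∎

### 4.3 High temperatures

Consider three independent Poisson processes of rates $\zeta$, $u$ and $u/\zeta$, started at $0$, $i$ and $i+j$ respectively. Let $\phi_{i,j}$ be the probability that no two of them meet before an independent exponential time of rate $\bar u$. Define
$$\omega=\frac{u\,\phi_{1,1}}{\zeta^2(\zeta-1)}\in(0,1),\qquad b_1^\infty=1+\frac{2s}{2z-1-\omega},\qquad b_2^\infty=1+\frac{2s}{1+\omega}.$$

**Theorem 3.** *Let $z\ge2$ and $s\in\{0,1\}$. There is $C=C(z)$ such that, for $T\ge C$ and $b>0$:*

- *$z\kappa_C-1$ has the sign of $b_2^\infty-b$ whenever $|b-b_2^\infty|>C/T$;*
- *$z\kappa_D-1$ has the sign of $b-b_1^\infty$ whenever $|b-b_1^\infty|>C/T$.*

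For $s=1$, the values $(2z+1)/(2z-1)$ and $3$ found in [16] correspond to $\omega=0$. The correction is small but never zero: numerically, $b_2^\infty\approx2.957$ for $z=4$. The proof expands about the voter model, as is usual at weak selection [6, 7]. The square root in $\zeta$ also appears in meeting times of random walks on directed graphs [19].

*Proof.* By (8) we may assume $b\le4$. Put
$$m_k=\sum_nz^n\,\mathbb E[x_nx_{n-k}],\qquad m_{i,j}=\sum_nz^n\,\mathbb E[x_nx_{n-i}x_{n-i-j}].$$
These lie in $[0,M]$, with $m_0=M$ and $m_{0,k}=m_{k,0}=m_k$. All imitation probabilities are $1/2+O(\beta)$. Every transition that affects the $n$th term has site $n$ or $n-1$ occupied. Hence $M'=O(\beta M)$ and, uniformly in $i,j,k\ge1$,
$$2m_k'=m_{k-1}+um_{k+1}-2m_k+O(\beta M),$$
$$2m_{i,j}'=m_{i-1,j}+um_{i+1,j-1}+um_{i,j+1}-3m_{i,j}+O(\beta M).$$
The ratios $m/M$ obey the same equations with errors $O(\beta)$.

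Without the errors there is the stationary solution
$$m_k=\zeta^{-k},\qquad m_{i,j}=\zeta^{-i-j}(1-\phi_{i,j}).$$
This follows from $\zeta+u/\zeta=2$ and a first-step analysis of $\phi$. The equations for the deviations from it have non-negative off-diagonal coefficients and row sums at most $-\bar u/2$. By variation of constants, all deviations are $O(\beta+e^{-\bar ut/2})$.

Define
$$A=\bar uK-u[010]-uP=2m_1-M-um_2. \tag{10}$$
At the stationary solution, $A=0$, $H+\bar uK=\zeta-1$ and $uP=\omega(\zeta-1)$. Insert $f(x)=\frac12+\frac{\beta x}4+O(\beta^2)$ in (4), and use these three identities together with (7). This gives
$$\frac{M'}M=\frac{\beta(\zeta-1)}4\Big\{(1-\omega)(I_0-R_0)+(1+\omega)(I_1-R_1)\Big\}+O\big(\beta^2+\beta e^{-\bar ut/2}\big).$$
The braces equal $2s-(1+\omega)(b-1)$ for cooperators and $(2z-1-\omega)(b-1)-2s$ for defectors. Lemma 5 completes the proof. ∎

Theorems 2 and 3 give the table in the introduction. In both models $b_{c,2}$ rises from $1+2s$ with positive slope at $T=0$, and tends to a value at most $1+2s$ as $T\to\infty$. A diagram of the second kind therefore never occurs on these networks.

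### 4.4 Model without self-interaction

For $s=0$ and fixed $b>1$, cooperators cannot invade at either end of the temperature range. Nevertheless, every temperature supports them for some $b>1$.

**Theorem 4.** *Let $s=0$, $z\ge2$ and $0<T<\infty$. Then $z\kappa_C>1$ and $z\kappa_D>1$ at $b=1$. Consequently there is coexistence for all payoffs in a neighbourhood of this game, which depends on $z$ and $T$.*

Such a neighbourhood contains the games with $b$ slightly above $1$. It also contains strict prisoner's dilemmas, with a slightly negative sucker's payoff.

*Proof.* At $b=1$ both invasions have
$$2a_0=2d_1=\eta,\qquad 2a_1=2d_0=1,\qquad 2g=1+\theta,\qquad\theta=1-\eta .$$
For cooperators $\eta=2f(-1)\in(0,1)$, and for defectors $\eta=2f(1)\in(1,2)$. Use (7), (10), $u[110]=J+\bar uY$ and $[0101]=P-E$. Equations (4) and (5) become
$$2M'=\theta A,\qquad 2K'=-\eta A+\theta(\bar uY+uE-uQ).$$
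Therefore
$$2(\eta M'+\theta K')=\theta^2(\bar uY+uE-uQ).$$

Suppose that $z\kappa\le1$ and take a balance. The last identity gives
$$Q\ge(z-1)Y+E. \tag{11}$$
With $\Theta=\bar u\eta[1111]+[0111]+u\theta[10111]$, equation (6) gives
$$(2\eta-1)\bar uY+\Theta=J+u(\eta[0101]+E)+u(\eta[01011]+[11011]). \tag{12}$$
Note also that $J\ge Q$.

*Cooperators.* Here $\Theta\le(1+u\theta)Y$. Since $\eta(\bar u-u)+2u\le1$, the left side of (12) is at most
$$(1+\bar u\eta)Y\le(1+u\eta)(z-1)Y .$$
The right side is at least $(1+u\eta)Q+u\eta P$. By (11), $P=0$. Then $Q\le zP=0$ and so $Y=0$, contrary to Lemma 5.

*Defectors.* Condition on the trajectories of all sites behind a site $n\ge1$. This site starts empty and can be born only while site $n-1$ is occupied. During those periods its birth rate is at most $u\eta/2$ and its death rate is $\bar u\eta/2$. Its conditional probability of being occupied therefore never exceeds $u$. So $Q\le P$ at all times, and hence in the balance.

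Now $\Theta\le2\bar uY$, so the left side of (12) is at most $(2\eta+1)\bar uY$. By $J,P\ge Q$ and (11), the right side is at least
$$u(z+\eta+1)Q-u(\eta-1)E\ge(z+\eta+1)\bar uY .$$
As $\eta<2\le z$, we again get $Y=0$, a contradiction.

The last assertion follows from lower semicontinuity and Theorem 1(b). ∎

## 5. Stability of full defection

In [16], the critical temptation is located by the stability of the state with zero density of cooperators. We now show that our criterion also governs this stability. Let each vertex initially cooperate independently with probability $\rho(0)$, and let $\rho(t)=\lim_N\mathbb E|X_t|/N$. By (G1) and (D2), $\rho(t)$ is the probability that the root of the infinite $z$-ary out-tree cooperates at time $t$.

**Theorem 5.** *Let $z\ge2$, $s\in\{0,1\}$, $b\ge1$ and $z\kappa_C<1$. If $(z,s)=(2,1)$, assume also that $f(2-b)<2f(-1)$, which holds for example when $b\ge3$. Then $\rho(t)$ decays exponentially whenever $\rho(0)$ is small enough.*

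*Proof.* We first check that $\lambda:=ua_1/d_0<1$. For $s=0$ this follows from $d_0=1/2$, and for $(z,s)=(2,1)$ it is assumed. Let $s=1$ and $z\ge3$, and suppose that $a_1\ge zd_0$. Since $a_1\le1-d_0$, we get $e^\beta\ge3$ and so $d_1\le2d_0/5$. Then (9) contradicts $z\kappa_C<1$.

*Large configurations.* On the ray, put $V(x)=z^{\max x}|x|^p$ and $k=|x|$. The total death rate $B$ is at least $\bar ud_1k$, and the total birth rate is at most $\lambda B$. Thus
$$\frac{\mathcal LV}V\le(1+1/k)^p+B\Big\{\lambda\big[(1+1/k)^p-1\big]-\big[1-(1-1/k)^p\big]\Big\}.$$
The upper limit as $k\to\infty$ is at most $1-(1-\lambda)\bar ud_1p$. Fix $p$ and $k_0$ so that $\mathcal LV\le-V$ when $|x|>k_0$. We also have $\mathcal LV\le CV$ everywhere.

*Small configurations.* We claim that there is $L$ such that every $x$ with $1\le|x|\le k_0$ has a time $t(x)\in[1,L]$ with
$$\mathbb E_xV\big(x(t(x))\big)\le V(x)/2. \tag{13}$$

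A translate of any fixed finite configuration can be produced from one particle, by growing an interval and deleting sites. So the total advance $W$ of its front satisfies $\mathbb P_x(W\ge n)\le C_xp_n$. Hence $\mathbb E_x[z^WW^p]<\infty$, and the process dies out almost surely. For finitely many independent processes $x^i(t)$ with fixed finite initial states, dominated convergence then gives
$$\mathbb E\Big[\Big(\sum_iz^{\max x^i(t)}\Big)\Big(\sum_i|x^i(t)|\Big)^p\Big]\longrightarrow0\qquad(t\to\infty). \tag{14}$$

If the claim fails, take a counterexample for each $L$. Along a subsequence, the counterexamples consist of fixed clusters separated by diverging gaps. Translate each cluster so that its maximum is $0$, and choose $t\ge1$ for which (14) is below $1/4$. Up to time $t$ the clusters evolve independently with probability tending to one. Moreover $V(x(t))/V(x)$ is bounded in $L^2$, because new sites are reached at total rate at most $k_0$. So (13) holds far along the subsequence, a contradiction.

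*All configurations.* Run the process continuously while $|x|>k_0$, and in blocks of length $t(x)$ otherwise. With $c=(\ln2)/L$, the expectation of $e^{ct}V$ does not increase over either kind of period. Stop at time $t$, or at the start of the first block that would pass $t$, and use $\mathcal LV\le CV$ for the remainder. This gives
$$\mathbb E_xV(x(t))\le C'e^{-ct}V(x)\qquad\text{for all finite }x. \tag{15}$$

*The tree.* At any time $t_0$, each vertex cooperates with probability $\rho=\rho(t_0)$. Two vertices that do not lie on a common directed path have independent states. Let $\mathcal D$ be the depth of the backward tracing from the root over $[t_0,t_0+t]$, where $t\ge1$. By (D2) there is an integer $r=O(t)$ with $\mathbb E[z^{\mathcal D+1};\mathcal D>r]\le e^{-t}$. So the event $\mathcal D>r$ contributes at most $e^{-t}\rho$ to $\rho(t_0+t)$.

On the event $\mathcal D\le r$ we may erase all cooperators below depth $r$. The remaining ones lie on a single path, except with probability at most $z^{2r+2}\rho^2$, and they then evolve as the ray process. The one nearest the root is at depth $n$ with probability at most $z^n\rho$. In that case, (15) bounds the probability that the root cooperates at time $t_0+t$ by $z^{-n}C'(r+1)^pe^{-ct}$. Summing over $n\le r$,
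$$\rho(t_0+t)\le\big[e^{-t}+C'(r+1)^{p+1}e^{-ct}\big]\rho+z^{2r+2}\rho^2 .$$
Fix $t$ so that the bracket is at most $1/4$. A sufficiently small density is then at least halved in each period $t$. Intermediate times are controlled by $\rho'\le\rho$. ∎

Theorems 1 to 5 combine to give the following.

**Corollary.** *Let $s=0$, $z\ge2$ and $0<T_1<\infty$. For every $b>1$ close enough to $1$, cooperators and defectors coexist for an exponential time at temperature $T_1$. For the same $b$, at every sufficiently low and every sufficiently high temperature, a small enough density of cooperators decays exponentially.*

## 6. Concluding remarks

On out-homogeneous random networks, invasion under noisy imitation is a one-dimensional problem. Its exponent decides between quick extinction and exponentially long survival at any fixed selection strength.

For the prisoner's dilemma with self-interaction, the value $3$ that the pair approximation assigns to weak selection is in fact the exact noise-free limit of $b_{c,2}$. Theorem 2 and (8) also confirm the observation of [16] that the coexistence region does not shrink as $z$ grows. At low temperature it contains the interval $1+3/(2z-2)<b\le3$.

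Several questions remain open.

- Our extinction results concern rare cooperators. They do not exclude a second stable state at high density.
- We have not treated the critical case $z\kappa=1$, nor shown that $z\kappa_C-1$ changes sign only once in $b$.
- We have not determined the low-temperature threshold for invading defectors.
- The question raised in [16] about diagrams of the second kind is answered here only for the out-homogeneous random networks. Directed networks with many short cycles may behave differently.
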